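# What makes Eaton's Markov chain reducible?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A statistical model $P(\mathrm{d}x|\theta)$, an improper prior $\nu(\mathrm{d}\theta)$ and a formal posterior $Q(\mathrm{d}\theta|x)$ determine Eaton's Markov chain, whose recurrence properties bear on the admissibility of formal Bayes estimators. Hobert, Tan and Liu [*Bernoulli* **13** (2007) 641–652] found a condition on $P$ and $\nu$ that holds exactly when some version of this chain is $\nu$-reducible. Their proof develops a characterization of irreducibility through closed sets and then appeals to reversibility. We give a short proof of the full theorem that needs neither step and has no auxiliary lemmas. The two sets in the condition are obtained as the zero sets of a single function and of its posterior mean. Two examples accompany the proof.

## 1. Introduction

Let $P(\mathrm{d}x|\theta)$ be a statistical model, that is, a Markov kernel from a parameter space $\Theta$ to a sample space $\mathsf{X}$. The two spaces are Polish, with Borel $\sigma$-algebras $\mathcal{B}(\Theta)$ and $\mathcal{B}(\mathsf{X})$. Let the prior $\nu$ be a $\sigma$-finite measure on $\Theta$ of infinite mass, and suppose that the marginal

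$$M(\mathrm{d}x)=\int_\Theta P(\mathrm{d}x|\theta)\,\nu(\mathrm{d}\theta)$$

is $\sigma$-finite as well. These assumptions ensure that a posterior exists in the following sense (Eaton [3]), and we use them for no other purpose.

**Definition 1.** *A* formal posterior distribution (FPD) *is a Markov kernel $Q(\mathrm{d}\theta|x)$ from $\mathsf{X}$ to $\Theta$ such that*

$$\int_A Q(B|x)\,M(\mathrm{d}x)=\int_B P(A|\theta)\,\nu(\mathrm{d}\theta)\qquad\text{for all }A\in\mathcal{B}(\mathsf{X}),\ B\in\mathcal{B}(\Theta). \tag{1}$$

Eaton's chain moves by drawing an observation from the model and then a new parameter from the posterior. Its transition function is therefore

$$R(\theta,\mathrm{d}\eta)=\int_{\mathsf{X}}Q(\mathrm{d}\eta|x)\,P(\mathrm{d}x|\theta).$$

Each choice of FPD gives a *version* of $R$. Eaton [4] proved that if the chain is locally-$\nu$-recurrent, then every bounded function of $\theta$ has an almost-$\nu$-admissible formal Bayes estimator under squared error loss. For a $\nu$-irreducible chain, local-$\nu$-recurrence coincides with ordinary recurrence (Eaton, Hobert and Jones [5]), so it is useful to know when irreducibility holds.

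Hobert, Tan and Liu [6] settled this question. Every version of $R$ is $\nu$-irreducible unless the model splits in two. Splitting means that some event has probability one on a non-empty set of parameters, and probability zero almost everywhere on the complementary set, which must have positive prior mass. Such an event is a relative of the splitting sets of Koehn and Thomas [7]. For proper joint distributions, Berti, Pratelli and Rigo [2], Theorem 4.2, showed that a similar condition governs the strong law of large numbers for the two-component Gibbs sampler.

The only earlier proof of the criterion known to us is the one in [6]. Its harder half, which extracts the splitting event from a reducible chain, has four stages:

1. The starting point is moved outside the inaccessible set (Proposition 1 there).
2. A closed set is constructed, meaning a non-empty set that the chain cannot leave (Theorem 3 there).
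3. Reversibility is used to show that this set cannot be entered from almost any outside point.
4. The last two facts are converted into statements about $P$ by comparing two subsets of $\mathsf{X}$.

We replace these stages by one equation. If $u(\theta)$ is the expected number of visits to the inaccessible set, counting time zero, then the required sets are the zero set of $u$ and the zero set of its posterior mean. Each required property follows immediately from the first-step equation for $u$ or from (1).

The use of the zero set of an expected occupation time is classical; see Nummelin [9], Chapter 2, Meyn and Tweedie [8], Section 4.2, and, for a recent account, Attali [1], Lemma 8. For the easier half of the theorem, we keep the construction of [6], which alters the posterior on a null set, and only shorten its verification. The contribution of this note is the direct argument for the harder half, in which stages 1, 3 and 4 disappear and no separate result on closed sets is needed.

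Section 2 fixes notation and recalls the definition of irreducibility. The theorem is stated and proved in Section 3, and Section 4 contains the examples.

## 2. Notation and the definition of irreducibility

We write $\overline{B}$ for the complement of a set $B$ and $I_B$ for its indicator. For measurable functions $f:\Theta\to[0,\infty]$ and $g:\mathsf{X}\to[0,\infty]$, put

$$Qf(x)=\int_\Theta f(\theta)\,Q(\mathrm{d}\theta|x),\qquad Pg(\theta)=\int_{\mathsf{X}}g(x)\,P(\mathrm{d}x|\theta),\qquad Rf=P(Qf).$$

These operations preserve measurability and order, and they commute with countable sums by monotone convergence. The $n$-step transition probabilities are $R^n(\theta,B)=R^nI_B(\theta)$, where $R^0$ is the identity.

**Definition 2** (Meyn and Tweedie [8], Section 4.2). *A version of $R$ is $\nu$-reducible if there are $\theta_0\in\Theta$ and $B\in\mathcal{B}(\Theta)$ such that $\nu(B)>0$ and $R^n(\theta_0,B)=0$ for every $n\ge1$. Otherwise it is $\nu$-irreducible.*

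Beyond this notation, we need only the fact that a non-negative function has integral zero if and only if it vanishes almost everywhere.

## 3. A direct proof of the condition for irreducibility

The following is the main result of Hobert, Tan and Liu [6], where it is Theorem 4.

**Theorem 1.** *Some version of $R$ is $\nu$-reducible if and only if there are sets $A\in\mathcal{B}(\mathsf{X})$ and $C\in\mathcal{B}(\Theta)$ satisfying:*

(a) *$C\neq\emptyset$ and $\nu(\overline{C})>0$;*

(b) *$P(\overline{A}|\theta)=0$ for every $\theta\in C$;*

(c) *$P(A|\theta)=0$ for $\nu$-almost every $\theta\in\overline{C}$.*

**Proof.** For any FPD $Q$ and any measurable $A$ and $C$, equation (1) with $B=\overline{C}$ shows that (c) is equivalent to

(c′) $Q(\overline{C}|x)=0$ for $M$-almost every $x\in A$.

*Sufficiency.* Suppose that (a)–(c) hold, and take an FPD $Q$ and a point $\theta_0\in C$. By (c′), the set $D=\{x\in A:Q(\overline{C}|x)>0\}$ is $M$-null. The formula

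$$\tilde Q(B|x)=I_{\overline{D}}(x)\,Q(B|x)+I_D(x)\,I_B(\theta_0)$$

defines a Markov kernel that equals $Q$ off $D$, so $\tilde Q$ is an FPD. We have $\tilde QI_C\ge I_A$ by construction and $PI_A\ge I_C$ by (b). The corresponding version $\tilde R$ thus satisfies $\tilde RI_C\ge I_C$, and hence $\tilde R^nI_C\ge I_C$ for all $n$. So $\tilde R^n(\theta_0,\overline{C})=0$ for all $n$, and $\tilde R$ is $\nu$-reducible because $\nu(\overline{C})>0$.

*Necessity.* Suppose that the version $R$ built from $Q$ is $\nu$-reducible, with $\theta_0$ and $B$ as in Definition 2. Set

$$u=\sum_{n=0}^\infty R^nI_B,\qquad C=\{\theta:u(\theta)=0\},\qquad A=\{x:Qu(x)=0\}.$$

Separating the term $n=0$ gives

$$u=I_B+P(Qu). \tag{2}$$

(a) Since $u\ge I_B$, we have $\nu(\overline{C})\ge\nu(B)>0$. Also $Ru(\theta_0)=\sum_{n\ge1}R^n(\theta_0,B)=0$, so $R(\theta_0,C)=1$ and $C\ne\emptyset$.

(b) If $\theta\in C$, then $P(Qu)(\theta)=0$ by (2), which says that $P(\overline{A}|\theta)=0$.

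(c) If $x\in A$, then $Qu(x)=0$, which says that $Q(\overline{C}|x)=0$. Thus (c′) holds. $\square$

*Remark 1.* For a given inaccessible set $B$, the sets $A$ and $C$ above are the ones eventually reached in [6]. The saving comes from the way their properties are established. In [6], condition (c) is derived from the statement

$$R(\theta,C)=0\qquad\text{for }\nu\text{-almost every }\theta\in\overline{C}, \tag{3}$$

which is obtained from the closedness of $C$ and the reversibility of $R$. (The validity of (3) for every closed set is also the hypothesis of the related Theorem 10 of Attali [1].) But (c) has nothing to do with the chain. Our proof of it works for the zero sets of $u$ and $Qu$, whatever the non-negative measurable function $u$ may be.

*Remark 2.* The proof of necessity uses (1) only through the following one-way implication, for measurable $A$ and $B$:

$$Q(B|x)=0\text{ for all }x\in A\quad\Longrightarrow\quad P(A|\theta)=0\text{ for }\nu\text{-almost every }\theta\in B. \tag{4}$$

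It therefore applies to every Markov kernel $Q$ satisfying (4), even if $\nu$ is not invariant for the resulting chain. Example 2 shows that (3) can fail in this generality.

## 4. Examples

The first example applies Theorem 1, and the second illustrates the difference between the two proofs.

**Example 1.** As in Example 1 of [6], take $\mathsf{X}=\Theta=\mathbb{R}$, let $P(\cdot|\theta)$ be uniform on $(\theta,\theta+1)$, and let $\nu$ be Lebesgue measure. Suppose that $A$ and $C$ satisfy (a)–(c), and put $h(\theta)=P(A|\theta)$. Then $h$ takes both of the values 0 and 1, and the set $\{0<h<1\}$ is $\nu$-null. On the other hand, $|h(\theta)-h(\theta')|\le|\theta-\theta'|$, so this set is open, and it is non-empty by the intermediate value theorem. This contradiction shows that all versions of $R$ are $\nu$-irreducible.

The same reasoning applies whenever $\Theta$ is connected, $\nu$ charges every non-empty open set and $P(A|\cdot)$ is continuous for every $A$. For a related use of connectedness, see Example 3.11 of [2].

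**Example 2.** Let $\mathsf{X}=\Theta=\{0,1,2,\ldots\}$, let $\nu$ be counting measure, and let $P(\cdot|\theta)=\delta_\theta$, the point mass at $\theta$. In place of the FPD $\delta_x$, use

$$Q(\cdot|x)=\tfrac12(\delta_0+\delta_x).$$

This kernel satisfies (4), because the hypothesis of (4) forces $A\cap B=\emptyset$. The resulting chain has $R(\theta,\cdot)=\frac12(\delta_0+\delta_\theta)$. Every closed set $C$ contains 0, so $R(\theta,C)\ge\frac12$ for all $\theta$. Hence (3) fails for every closed set other than $\Theta$, and the route taken in [6] is unavailable.

The necessity argument of Section 3 is unaffected. With $\theta_0=0$ and $B=\{1\}$, it gives $u=2I_{\{1\}}$ and $Qu=I_{\{1\}}$. Thus $A=C=\{0,2,3,\ldots\}$, and these sets satisfy (a)–(c).
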